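# Optimal Size of Piecewise-Affine Surrogates for Nonlinear Programs with Arbitrary Polytopic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nonlinear Program (NLP) can be simplified by replacing its objective with a PieceWise-Affine (PWA) surrogate that is built once and reused as the constraints change. In dimension $n\ge2$, the standard sensitivity bounds need order $\varepsilon^{-n}$ affine pieces to place the surrogate solution within $\varepsilon$ of the true one. This paper determines how many pieces are really needed. Every objective with a Lipschitz Hessian, convex or not, has a surrogate of size $O(\varepsilon^{-(n-1/2)})$ whose local minimizers over any feasible polytope are $\varepsilon$-stationary for the NLP. This exponent is optimal. For a strongly convex $C^3$ objective with an interior minimizer, a confidence radius $\varepsilon$ costs order $\varepsilon^{-(n-1)}$ pieces if the level sets are homothetic ellipsoids, and order $\varepsilon^{-(n-1/2)}$ in every other case.

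**Index Terms.** Piecewise-Affine Functions, Perturbation Analysis, Nonlinear Programming, Approximation Complexity, Anisotropic Meshes

## I. Introduction

In optimization-based control, one objective is often minimized many times over a feasible set that depends on the measured state. A PWA surrogate, computed offline, reduces each instance to linear programs. The online cost then depends on the size of the surrogate.

Gharavi, Liu, De Schutter and Baldi [1] bound the distance between the original and the surrogate solutions. They combine the Max-Min-Plus-Scaling (MMPS) form of PWA functions [2] with the convexity modulus of Phu [3]. They observe that their confidence radius cannot be smaller than the largest affine region, and propose to reach a prescribed radius by limiting the region diameters.

This rule costs order $\varepsilon^{-n}$ regions for radius $\varepsilon$, and the other standard routes cost the same. For a strongly convex objective, a bound through function values needs a uniform error of order $\varepsilon^2$, and hence order $\varepsilon^{-n}$ pieces; see, e.g., [4, Prop. 3]. A bound through gradients [5] needs a gradient error of order $\varepsilon$, for which Park and Kim [6] show that order $\varepsilon^{-n}$ max-affine pieces is optimal. Other guarantees for surrogates concern the objective value rather than the solution [7], [8]. We know of no work that asks for the smallest surrogate whose *solutions* are accurate under all constraints.

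This paper answers that question. Only the direction of the gradient has to be reproduced, so the regions can be stretched along the curves on which that direction is constant. This lowers the exponent from $n$ to $n-\frac12$, without any convexity or nondegeneracy assumption. A matching lower bound holds for the number of distinct affine pieces of any continuous PWA surrogate.

Several tools are borrowed. Stretched meshes are standard for approximating values and gradients [9], and we use Kuhn's triangulation [10] and a covering by slowly varying scales [11]. The convex construction builds on Dudley's approximation of convex bodies [12]. It is a maximum of monotone ridge functions, a form used for value approximation in [6]. Approximation through finitely many level sets is familiar in economics [13], where the curves above are called Engel curves and their straightness is Gorman's condition [14].

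Section II gives the background and Section III states the problem. Section IV contains the results and proofs, Section V applies them to examples, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $B(x,r)$ is a closed ball, $e_i$ is a coordinate vector, and $\mathbb R_+=[0,\infty)$. Throughout, $n\ge2$ and $\mathcal D\subset\mathbb R^n$ is a convex polytope with nonempty interior. The positive constants $c$, $C$ and those in $O(\cdot)$ may change between lines. They never depend on $\varepsilon$ or on the surrogate.

## II. Preliminaries

### A. Size of a Continuous PWA Function

**Definition 1 (PWA function).** A continuous $f:\mathcal D\to\mathbb R$ is PWA if $\mathcal D$ is a finite union of full-dimensional polytopes with disjoint interiors, called *regions*, on each of which $f$ is affine. These affine functions are its *pieces*.

Every such function has an MMPS form [2]
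$$f(x)=\min_{1\le i\le P}\ \max_{1\le j\le Q_i}\,(a_{i,j}^Tx+b_{i,j}).\tag{1}$$
Let $N(f)$ be the number of distinct pieces, $R(f)$ the least number of regions, and $S(f)$ the least value of $\sum_iQ_i$ in (1). Then $N\le R$ and $N\le S$, and all three agree for convex $f$. We prove upper bounds for $R$ and $S$, and lower bounds for $N$.

We often use the following consequence of Taylor's formula. On a simplex of diameter $s$ and of any shape, a map with a Lipschitz derivative differs from its affine interpolant by $O(s^2)$.

### B. Confidence Radii from the Convexity Modulus

The convexity modulus of a convex function $f$ is
$$h_1(s)=\inf_{\|v-w\|=s}\Big[\tfrac12f(v)+\tfrac12f(w)-f\big(\tfrac{v+w}2\big)\Big].$$
If $|F-f|\le\Delta$, the minimizers of $F$ and $f$ are at most $\sup\{s:h_1(s)\le2\Delta\}$ apart [3]. In [1] this bound is applied to each convex segment of (1). Since $h_1$ vanishes up to the diameter of any region [1, Prop. 2], certifying radius $\varepsilon$ in this way forces $R(f)\ge c\,\varepsilon^{-n}$. This is our benchmark; the proofs below do not use it.

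## III. PWA Surrogates for a Family of NLPs

Fix an objective $F$ and consider the problems
$$\min_{x\in\mathcal X}F(x),\qquad\mathcal X\subseteq\mathcal D\ \text{ a nonempty polytope}.$$
One surrogate $f$ must serve all of them. Let $\mathcal N_{\mathcal X}(x)$ be the normal cone of $\mathcal X$ at $x$.

**Definition 2 (Uniform residual and confidence radius).** Set
$$E(f)=\sup\operatorname{dist}\big(-\nabla F(x^*),\mathcal N_{\mathcal X}(x^*)\big),\qquad\chi(f)=\sup\|x^*-\hat x_{\mathcal X}\|.$$
Both suprema run over all $\mathcal X$ and all local minimizers $x^*$ of $f$ on $\mathcal X$. The radius $\chi$ is defined for strongly convex $F$, and $\hat x_{\mathcal X}$ is then the minimizer of $F$ on $\mathcal X$.

Thus $E(f)$ is the worst Karush–Kuhn–Tucker residual that a surrogate solution can have in the original NLP.

**Definition 3 (Isocline and curved point).** Where $\nabla F\ne0$ and $\nabla^2F$ is invertible, an *isocline* is a curve on which $\nabla F/\|\nabla F\|$ is constant. An interior point of $\mathcal D$ is *curved* if $F$ is $C^3$ near it and, at that point, $\nabla F\ne0$, $\nabla^2F\succ0$, and the isocline has nonzero curvature.

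Informally, a region must stay within $O(\varepsilon)$ of one isocline. A convex set can follow a bent curve this closely only over a length of order $\sqrt\varepsilon$. This suggests regions of volume $\varepsilon^{n-1}\sqrt\varepsilon$. The proof has to fit such regions together continuously, also where the isoclines degenerate. It also has to rule out savings from using one piece on many regions.

## IV. Theoretical Analysis

The main results are Theorems 1 and 2 at the end of this section. Lemma 1 reduces the problem to gradient directions. Lemmas 2 and 3 prepare the general construction in Proposition 1. Proposition 2 gives a convex construction, and Proposition 3 gives the lower bound.

For $x$ in the interior of a region, define
$$\omega_f(x)=\operatorname{dist}\big(\nabla F(x),\mathbb R_+\nabla f(x)\big).$$

**Lemma 1.** For $F\in C^1$ we have $E(f)=\sup\omega_f$. If $0\prec\mu I\preceq\nabla^2F\preceq LI$ on $\mathcal D$, then $\chi(f)\le E(f)/\mu$, and $\omega_f(x)\le L\chi(f)$ whenever $\operatorname{dist}(x,\partial\mathcal D)>\chi(f)$.

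*Proof.* Let $x$ be interior to a region with gradient $a$, and take $\mathcal X=\{x'\in\mathcal D:a^T(x'-x)\ge0\}$. Then $x$ is a local minimizer of $f$ on $\mathcal X$ and $\mathcal N_{\mathcal X}(x)=-\mathbb R_+a$. Hence $E(f)\ge\omega_f(x)$. If $\operatorname{dist}(x,\partial\mathcal D)>\chi(f)$, then $\hat x_{\mathcal X}$ is interior to $\mathcal D$. So $\nabla F(\hat x_{\mathcal X})\in\mathbb R_+a$, which gives $\omega_f(x)\le L\chi(f)$.

Now let $x$ be a local minimizer on any $\mathcal X$, with residual $\varrho$. If $\varrho>0$, projecting $-\nabla F(x)$ onto the tangent cone gives a feasible unit direction $v$ with $\nabla F(x)^Tv=-\varrho$. A short segment from $x$ in direction $v$ lies in one region, whose gradient $a$ satisfies $a^Tv\ge0$. For all $\lambda\ge0$,
$$\varrho\le(\lambda a-\nabla F(x))^Tv\le\|\lambda a-\nabla F(x)\|.$$
By continuity of $\nabla F$, it follows that $\varrho\le\sup\omega_f$.

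Finally, choose $\xi\in\mathcal N_{\mathcal X}(x)$ with $\|\nabla F(x)+\xi\|=\varrho$. With $\hat x=\hat x_{\mathcal X}$,
$$\mu\|x-\hat x\|^2\le(\nabla F(x)-\nabla F(\hat x))^T(x-\hat x)\le(\nabla F(x)+\xi)^T(x-\hat x)\le\varrho\|x-\hat x\|.\qquad\blacksquare$$

Let $\kappa_G(x)$ be the smallest absolute eigenvalue of the quadratic form $\nabla^2G(x)$ restricted to $\nabla G(x)^\perp$. At critical points put $\kappa_G=0$. The next lemma builds a local mesh whose density stays bounded as $\kappa_G\to0$. Its constants depend only on $n$.

**Lemma 2.** Let $G$ have a 1-Lipschitz Hessian on $B(0,1)$, with $\|\nabla G(0)\|=1$ and $\|\nabla^2G(0)\|\le1$. Let $0<\delta\le1$ and $d=\max\{\kappa_G(0),\sqrt\delta\}$. For a constant $c_1>0$, the ball $B=B(0,c_1d)$ is covered by at most $Cd^n\delta^{1/2-n}$ simplices with disjoint interiors. Their union carries a continuous function $g$, affine on each simplex $T$, with the following properties.

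1. On $T\cap B$, we have $|g-G|\le Cd\delta$ and $\|\nabla G-\lambda\nabla g\|\le C\delta$ for some $\lambda=\lambda(x)\in[0,2]$.
2. Call a subset of $B$ *$K$-thin* if on it $\nabla G/\|\nabla G\|$ varies by at most $K\delta$ and $G$ by at most $Kd\sqrt\delta$. Every $T\cap B$ is $C$-thin, and every $K$-thin set meets at most $C(1+K)^n$ simplices.

*Proof.* Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$. We may assume that $G(0)=0$, $\nabla G(0)=e_n$, and $A=\nabla^2_{yy}G(0)$ is diagonal.

If some diagonal entries of $A$ have absolute value below $\sqrt\delta$, then $d=\sqrt\delta$. In that case add a quadratic form in $y$ that replaces these entries by $\sqrt\delta$. On $B(0,d)$ this changes $\nabla G$ by $O(\delta)$ and $G$ by $O(d\delta)$, which affects only the constants in the claims. We may therefore assume
$$\|A^{-1}\|=1/d,\qquad|\det A|\le d,\qquad\|\nabla^2G\|\le4.$$

*Step 1: Coordinates.* Let $\theta>0$ be a small constant depending on $n$. The $O(\cdot)$ terms in this proof are uniform in $\theta$. On $B(0,\theta d)$ we have $\nabla G=e_n+O(\theta d)$. Define the slope $\sigma=-\nabla_yG/\partial_zG$ and the map $\Psi=(\sigma,G)$. Then $D\Psi$ is $O(1)$-Lipschitz, and
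$$J:=D\Psi(0)=\begin{pmatrix}-A&-b\\0&1\end{pmatrix},\qquad J^{-1}=\begin{pmatrix}-A^{-1}&-A^{-1}b\\0&1\end{pmatrix},\qquad\|b\|\le1.$$
Since $\|J^{-1}\|=O(1/d)$, we have $D(J^{-1}\Psi)=I+O(\theta)$ on $B(0,\theta d)$. So $J^{-1}\Psi$ has an inverse $\Phi:B(0,\theta d/2)\to B(0,\theta d)$, with $\Phi(0)=0$ and $\Psi\circ\Phi=J$. In particular $G(\Phi(w,t))=t$. Differentiating this identity gives the second of the estimates
$$D\Phi=I+O(\theta),\qquad e_n^TD\Phi=e_n^T+O(\theta d).\tag{2}$$

*Step 2: The mesh.* In the target space of $\Psi$, take the grid with step $\theta^2\delta$ in the first $n-1$ coordinates and step $\theta^2d\sqrt\delta$ in the last. Kuhn's triangulation splits each box into $n!$ simplices, compatibly across faces, and each simplex has an edge parallel to every axis.

Pull this triangulation back by $J^{-1}$. Each resulting simplex has edges parallel to $e_1,\dots,e_{n-1}$ and to $v=(-A^{-1}b,1)$. Its diameter is $O(\theta^2\sqrt\delta)$ because $\delta/d\le\sqrt\delta$. Its volume is at least $\theta^{2n}\delta^{n-1/2}/n!$ because $|\det A|\le d$.

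Let $\hat\Phi$ be the PWA interpolant of $\Phi$. Since $\sqrt\delta\le d$, it is defined on all of $B(0,\theta d/3)$ when $\theta$ is small. For each of the $n$ edge directions $u$ above, $D\hat\Phi\,u$ is the average of $D\Phi\,u$ along that edge. Also $e_n=v+(A^{-1}b,0)$, and both terms have norm $O(1/d)$. Hence (2) gives
$$D\hat\Phi=I+\begin{pmatrix}O(\theta)&O(\theta/d)\\O(\theta d)&O(\theta)\end{pmatrix}.\tag{3}$$
In the norm $\|w\|+|t|/d$, the map $\hat\Phi-\mathrm{id}$ is therefore $O(\theta)$-Lipschitz. So $\hat\Phi$ is injective on $B(0,\theta d/3)$. Moreover $\|\hat\Phi-\mathrm{id}\|=O(\theta^2d)$. By Brouwer's fixed point theorem, the image of $B(0,\theta d/4)$ contains $B(0,\theta d/8)$.

Set $c_1=\theta/8$. As simplices $T$, take the images of those that meet $B(0,\theta d/4)$. The volume bound gives the stated count. Let $g$ be the last coordinate of $\hat\Phi^{-1}$. It interpolates $G$ at the vertices of every $T$.

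*Step 3: Error estimates.* Fix $T$ and a vertex $x_0$, and put $p=\sigma(x_0)$. At all vertices of $T$ we have $\sigma=p+O(\delta)$, and $\operatorname{diam}T=O(\sqrt\delta)$. The interpolation estimate gives
$$\sigma=p+O(\delta)\quad\text{on all of }T.\tag{4}$$

By (3), $\partial_zg=1+O(\theta)$, so we can write $\nabla g=\partial_zg\,(-q,1)$. For $i<n$, the vector $D\hat\Phi e_i$ is orthogonal to $(-q,1)$, and $D\Phi e_i$ is orthogonal to $(-\sigma\circ\Phi,1)$. On the edge parallel to $e_i$, the linear map $\sigma\circ\Phi$ equals $p+O(\delta)$. Averaging along that edge gives $(-p,1)^TD\hat\Phi e_i=O(\delta)$. Subtracting, and using the upper left block of (3), we get $q=p+O(\delta)$. With $\lambda=\partial_zG/\partial_zg\in[0,2]$, it follows from (4) that
$$\nabla G-\lambda\nabla g=\partial_zG\,(q-\sigma,0)=O(\delta)\quad\text{on }T.$$

On $T$, the function $\lambda$ varies by $O(\sqrt\delta)$ and $g$ by $O(d\sqrt\delta)$. Integrating from $x_0$ gives
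$$G(x)-G(x_0)=\lambda(x_0)\big(g(x)-g(x_0)\big)+O(d\delta+\delta^{3/2}).$$
So $G$ is within $O(d\delta)$ of an affine function on $T$, and hence within $O(d\delta)$ of its interpolant $g$. This proves item 1.

By (4) and the bound on $G-g$, the set $\Psi(T)$ lies within a bounded number of grid steps of the box from which $T$ came. The slope and the unit normal are Lipschitz functions of each other. This proves item 2. $\blacksquare$

We next choose the scale at which Lemma 2 is applied. For $0<\varepsilon\le1$, define the following positive functions of $x$:
$$\begin{gathered}\gamma=\max\{\|\nabla F\|,\varepsilon\},\qquad\eta=\|\nabla^2F\|+\sqrt\gamma,\qquad r=\gamma/\eta,\\ \delta=\varepsilon/\gamma,\qquad d=\max\{\kappa_F/\eta,\sqrt\delta\},\qquad\rho=rd.\end{gathered}\tag{5}$$

**Lemma 3.** Let $F$ have compact support and a 1-Lipschitz Hessian. There is $c_2>0$ such that on $B(x,c_2\rho(x))$ each function in (5) stays within a factor 2 of its value at $x$. Moreover, $\int_U\eta^n\gamma^{-1/2}$ is bounded independently of $\varepsilon$ for each bounded open set $U$.

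*Proof.* Evaluate (5) at $x$, and note that $r\le\sqrt\gamma\le\eta$ and $d\le1$. On $B(x,c_2\rho)$, the Hessian changes by at most $c_2d\eta$ and the gradient by at most $2c_2d\gamma$. Hence $\gamma,\eta,r,\delta$ change by factors $1+O(c_2)$.

If $\|\nabla F(x)\|\le\varepsilon$, then $\delta(x)=1$, and the same follows for $d$ from $\sqrt\delta\le d\le1$. Otherwise the unit normal turns by $O(c_2d)$. Then $\kappa_F$ changes by $O(c_2d\eta)$, so $d$ changes by $O(c_2d)$. A small $c_2$ gives the first claim.

Since $\eta$ is bounded and $n\ge2$, we have $\eta^n\gamma^{-1/2}\le C(1+\|\nabla^2F\|^2\gamma^{-1/2})$. Let $u=\partial_iF$, and define $\phi$ by $\phi(0)=0$ and $\phi'(s)=\max\{|s|,\varepsilon\}^{-1/2}$. Then $|\phi(s)|\le2\sqrt{|s|}$. Integration by parts over $\mathbb R^n$ gives
$$\int\|\nabla u\|^2\gamma^{-1/2}\le\int\|\nabla u\|^2\phi'(u)=-\int\phi(u)\operatorname{div}\nabla u\le C.$$
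Summing over $i$ gives the second claim. $\blacksquare$

**Proposition 1.** Let $F$ have a Lipschitz Hessian near $\mathcal D$. For $0<\varepsilon\le1$ there is a PWA function $f$ with
$$\sup\omega_f\le C\varepsilon,\qquad|f-F|\le C\varepsilon,\qquad R(f),\,S(f)\le C\varepsilon^{1/2-n}.$$

*Proof.* Multiply $F$ by a smooth cutoff and a positive constant, so that Lemma 3 applies.

*Step 1: Covering.* Put $s(x)=\min\{c_1,c_2\}\rho(x)/(2\sqrt n)$. By compactness and Vitali's covering lemma, $\mathcal D$ is covered by finitely many cubes $\mathcal B_\alpha$, with centers $x_\alpha\in\mathcal D$ and half-sides $s_\alpha=s(x_\alpha)$, whose concentric thirds have disjoint interiors. Call two cubes *neighbors* if their doubles meet. At the centers of neighbors, the functions (5) agree within a factor 4. By comparing volumes, each cube has at most $C$ neighbors.

*Step 2: Local surrogates.* Evaluate (5) at $x_\alpha$. If $\|\nabla F(x_\alpha)\|>\varepsilon$, the function $G(\xi)=F(x_\alpha+r\xi)/(\gamma r)$ satisfies the hypotheses of Lemma 2 with these values of $\delta$ and $d$. Put $f_\alpha(x)=\gamma r\,g((x-x_\alpha)/r)$. Otherwise put $f_\alpha=F(x_\alpha)$ on one simplex containing $2\mathcal B_\alpha$, and take $\lambda=0$. In both cases, on $2\mathcal B_\alpha$,
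$$|f_\alpha-F|\le C_0\varepsilon s_\alpha,\qquad\|\nabla F-\lambda\nabla f_\alpha\|\le C_0\varepsilon,\qquad0\le\lambda\le2.\tag{6}$$
The number of simplices used is at most
$$Cd^n\delta^{1/2-n}=C\varepsilon^{1/2-n}\rho^n\eta^n\gamma^{-1/2}\le C\varepsilon^{1/2-n}\int_{\frac13\mathcal B_\alpha}\eta^n\gamma^{-1/2}.$$
By Lemma 3, the total over all cubes is at most $C\varepsilon^{1/2-n}$.

*Step 3: Gluing.* For $x\in\mathcal D$ define
$$f(x)=\min_{\alpha:\,x\in2\mathcal B_\alpha}\tilde f_\alpha(x),\qquad\tilde f_\alpha(x)=f_\alpha(x)+6C_0\varepsilon\max\{0,\|x-x_\alpha\|_\infty-s_\alpha\}.$$
A point $x\in\mathcal D$ on the boundary of $2\mathcal B_\alpha$ lies in some neighbor $\mathcal B_\beta$. By (6),
$$\tilde f_\beta(x)\le F(x)+4C_0\varepsilon s_\alpha<F(x)+5C_0\varepsilon s_\alpha\le\tilde f_\alpha(x).$$
So $\tilde f_\alpha$ never attains the minimum near that boundary, and $f$ is continuous and PWA. The penalty has gradient $O(\varepsilon)$. Thus (6) gives $\omega_f\le C\varepsilon$ and $|f-F|\le C\varepsilon$.

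*Step 4: Size.* Intersect each simplex with $\mathcal D$ and with the $2n+1$ polytopes of $2\mathcal B_\alpha$ on which the penalty is affine. Call the full-dimensional results *cells*. Each cell has at most $C$ facets.

Each cell also meets at most $C$ other cells. For two neighbors built by Lemma 2, this follows from item 2, since their scales are comparable. If one neighbor has $\delta=1$, the other has $\delta\ge1/4$, and both have at most $C$ cells in total.

Cut each cell by the facet hyperplanes of the cells that meet it, and by the hyperplanes on which two of their affine functions agree. Order the cells and discard every part contained in an earlier cell. This leaves at most $C\varepsilon^{1/2-n}$ regions for $f$, each with at most $C$ facets.

Write the $i$-th region as $\{m_{i,1}\le0,\dots,m_{i,k_i}\le0\}$ with affine $m_{i,j}$, and let $\ell_i$ be its piece. The Lipschitz function $f-\ell_i$ vanishes on this region. By Hoffman's bound [15], the distance to the region is at most a multiple of the largest constraint violation. So for large $\Lambda$,
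$$f=\min_i\max\{\ell_i,\ \ell_i+\Lambda m_{i,1},\dots,\ \ell_i+\Lambda m_{i,k_i}\}\quad\text{on }\mathcal D,$$
which bounds $S(f)$. $\blacksquare$

For a strongly convex objective, the same size is reached with $P=1$ in (1).

**Proposition 2.** Let $F$ be strongly convex on $\mathbb R^n$ with a locally Lipschitz Hessian. Then $f$ in Proposition 1 can be chosen convex.

*Proof.* Assume that $\varepsilon\le\frac12$ and that $F$ has minimum $F(0)=0$. Put $t_j=j^2\varepsilon$ for $0\le j\le M$, where $M=O(\varepsilon^{-1/2})$ and $F\le t_M$ on $\mathcal D$. For a unit vector $u$, let $x_j(u)$ maximize $u^Tx$ on $\{F\le t_j\}$. Then $F(x_j(u))=t_j$ and $\nabla F(x_j(u))\in\mathbb R_+u$. We claim that
$$\|x_j(u)-x_j(u')\|\le C\|u-u'\|,\qquad\|x_{j+1}(u)-x_j(u)\|\le C\sqrt\varepsilon.\tag{7}$$

For the first bound, let $j\ge1$, $x=x_j(u)$ and $x'=x_j(u')$. Since $F(x)=F(x')$ and the gradient is bounded, strong convexity gives $u^T(x-x')\ge c\|x-x'\|^2$. Add the same inequality with the roles exchanged.

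For the second bound, follow the isocline $x(s)=(\nabla F)^{-1}(su)$. Its velocity $(\nabla^2F)^{-1}u$ is bounded. Along it $dF/ds\ge cs$ and $F\le Cs^2$, so $d\sqrt F/ds\ge c$. Since $\sqrt{t_{j+1}}-\sqrt{t_j}=\sqrt\varepsilon$, (7) follows.

Let $\varphi_u$ be the PWA interpolant with $\varphi_u(u^Tx_j(u))=t_j$, continued affinely at both ends. It is convex and strictly increasing, because $t\mapsto\max\{u^Tx:F(x)\le t\}$ is concave and strictly increasing. Take an $\varepsilon$-net $\mathcal U$ of the unit sphere with $O(\varepsilon^{1-n})$ points, and set
$$f(x)=\max_{u\in\mathcal U}\varphi_u(u^Tx).\tag{8}$$
This convex function has $O(\varepsilon^{1/2-n})$ pieces, and $0\le f\le t_M$ on $\mathcal D$.

Let $x$ be interior to a region and let $u$ attain the maximum in (8). Then $\nabla f(x)$ is a positive multiple of $u$. Write $f(x)=(1-\lambda)t_j+\lambda t_{j+1}$ with $\lambda\in[0,1]$, and put $\bar x(\cdot)=(1-\lambda)x_j(\cdot)+\lambda x_{j+1}(\cdot)$. For $u'\in\mathcal U$ we have $u'^Tx\le u'^T\bar x(u')$, with equality for $u'=u$. Hence $w=x-\bar x(u)$ is orthogonal to $u$. Since $u^T\bar x(u')\le u^T\bar x(u)$, (7) gives
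$$u'^Tw\le(u'-u)^T\big(\bar x(u')-\bar x(u)\big)\le C\|u'-u\|^2.$$
If $w\ne0$, choose $u'\in\mathcal U$ within $\varepsilon$ of $\sqrt{1-4\varepsilon^2}\,u+2\varepsilon w/\|w\|$. This yields $\varepsilon\|w\|\le C\varepsilon^2$, so $\|w\|\le C\varepsilon$.

The segment from $x_j(u)$ to $x_{j+1}(u)$ has length $O(\sqrt\varepsilon)$. Interpolating $\nabla F$ and $F$ on it shows that $\nabla F(\bar x(u))$ is within $O(\varepsilon)$ of $\mathbb R_+u$, and that $F(\bar x(u))=f(x)+O(\varepsilon)$. Moving by $w$ preserves both estimates. $\blacksquare$

A non-convex surrogate may use one piece on many regions. The lower bound therefore counts how often a piece can recur along an isocline.

**Proposition 3.** Let $U$ be a neighborhood of a curved point. For small $\varepsilon$, every PWA function with $\omega_f\le\varepsilon$ on $U$ satisfies $N(f)\ge c\,\varepsilon^{1/2-n}$.

*Proof.* Place the point at the origin, with $F(0)=0$ and $\nabla F(0)$ a positive multiple of $e_n$. Write $x=(y,z)$ and $\sigma=-\nabla_yF/\partial_zF$. We work in a small cylinder in $U\cap\operatorname{int}\mathcal D$ over a closed ball $\mathcal Y\subset\mathbb R^{n-1}$ centered at $0$. For small $t$, the level set $\{F=t\}$ is there the graph of a uniformly strongly concave function $\zeta_t(y)$, with $\nabla\zeta_t=\sigma$ and $\partial_t\zeta_t\ge c$.

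For small $a>0$ and $(p,t)\in[0,a]^{n-1}\times[0,a]$, the maximum
$$h(p,t)=\max_{y\in\mathcal Y}\big(\zeta_t(y)-p^Ty\big)$$
is attained at a unique interior point $Y(p,t)$. The map $Y$ is $C^2$, and $c\le\partial_th\le C$. Put $V=\partial_tY/\partial_th$. The isocline through the origin is $t\mapsto(Y(0,t),h(0,t))$, with tangent direction $(V,1)$. Its curvature is nonzero, so $\partial_tV(0,0)\ne0$. After an orthogonal change of $y$ and a reduction of $a$,
$$\partial_tV_1\ge c\quad\text{on }[0,a]^n.\tag{9}$$

*Step 1: Level sets of $f$.* Since $\omega_f\le\varepsilon$, the piece of any region containing a point $x$ of the cylinder has the form
$$\alpha(z-q^Ty)+\beta,\qquad\alpha>0,\quad q=\sigma(x)+O(\varepsilon).\tag{10}$$
In particular, $f$ is strictly increasing in $z$. Let $y$ move outward along a ray from $0$. For large $C$, (10) shows that $f$ increases on the graph $z=\zeta_{t+C\varepsilon\|y\|}(y)$ and decreases on the graph $z=\zeta_{t-C\varepsilon\|y\|}(y)$.

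The level set of $f$ through $(0,\zeta_t(0))$ lies between these graphs. It is therefore the graph of a continuous PWA function $\hat\zeta_t=\zeta_t+O(\varepsilon)$ on $\mathcal Y$. By (10), $\hat\zeta_t-\zeta_t$ is also $O(\varepsilon)$-Lipschitz.

Let $\tau=K\sqrt\varepsilon$, where $K$ is a large constant chosen below. Until then, no constant depends on $K$. For $1\le j\le M=\lfloor a/\tau\rfloor$, put $t_j=j\tau$, and let $s_j$ be the value of $f$ on the graph of $\hat\zeta_{t_j}$. Let $y_j(p)$ attain
$$\hat h_j(p)=\max_{y\in\mathcal Y}\big(\hat\zeta_{t_j}(y)-p^Ty\big).$$
The two bounds on $\hat\zeta_t-\zeta_t$ and strong concavity give
$$\hat h_j(p)=h(p,t_j)+O(\varepsilon),\qquad y_j(p)=Y(p,t_j)+O(\varepsilon).\tag{11}$$
Let $\ell_j(p)$ be the piece of a region containing $(y_j(p),\hat\zeta_{t_j}(y_j(p)))$. By (10) and (11), its slope is $q=p+O(\varepsilon)$.

*Step 2: Three levels rarely share a piece.* For $i<j$ put $W_{ij}=(y_j-y_i)/(\hat h_j-\hat h_i)$. By (11),
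$$W_{ij}=\frac{\int_{t_i}^{t_j}V\,\partial_th\,dt}{\int_{t_i}^{t_j}\partial_th\,dt}+O(\varepsilon/\tau),\qquad\frac\varepsilon\tau=\frac\tau{K^2}.$$
Fix $i<j<k$, and compare the two weighted averages with $V(p,t_j)$. For large $K$, (9) gives
$$(W_{jk}-W_{ij})_1\ge c\,(t_k-t_i),\qquad\|W_{jk}-W_{ij}\|\le C(t_k-t_i).\tag{12}$$
Define the Lipschitz function
$$\psi(p)=\log\frac{\hat h_k(p)-\hat h_j(p)}{\hat h_j(p)-\hat h_i(p)}.$$
Each $\hat h_j$ is convex with subgradient $-y_j$. So, almost everywhere on every line parallel to $e_1$,
$$\partial_1\psi=-(W_{jk}-W_{ij})_1\le-c\,(t_k-t_i).\tag{13}$$

Call the triple $(i,j,k)$ *shared at $p$* if $\ell_i(p)=\ell_j(p)=\ell_k(p)$. Write this common piece as in (10). Then $s_l=\alpha(\hat h_l+(p-q)^Ty_l)+\beta$ for $l=i,j,k$. Hence
$$s_j-s_i=\alpha(\hat h_j-\hat h_i)\big(1+(p-q)^TW_{ij}\big),$$
and likewise for $j,k$. The $W$'s are bounded and $p-q=O(\varepsilon)$, so (12) gives
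$$\psi(p)=\log\frac{s_k-s_j}{s_j-s_i}+O\big(\varepsilon(t_k-t_i)\big).$$
The logarithm does not depend on $p$. By (13), two points of a line parallel to $e_1$ at which the same triple is shared are at most $C_1\varepsilon$ apart.

*Step 3: Counting.* Take a grid in $[0,a]^{n-1}$ with step $C_2\varepsilon$ and $m\ge a/(C_2\varepsilon)$ points per side. Choose $C_2>C_1$ so large that pieces belonging to different grid points have different slopes $q$. Now fix $K$ so large that (12) holds and $M^2\le m$.

Let $N_p$ be the number of distinct pieces among $\ell_1(p),\dots,\ell_M(p)$. A piece that occurs $\nu$ times produces $\binom\nu3\ge\nu-2$ shared triples. So at least $M-2N_p$ triples are shared at $p$. On a grid line parallel to $e_1$, each triple is shared at most once. Summing over the line gives
$$mM-2\sum_pN_p\le\binom M3\le\frac{mM}6,$$
and hence $\sum_pN_p\ge mM/3$. There are $m^{n-2}$ such lines, so $N(f)\ge m^{n-1}M/3\ge c\,\varepsilon^{1/2-n}$. $\blacksquare$

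The main results now follow.

**Theorem 1.** Let $F$ have a Lipschitz Hessian near $\mathcal D$. For every $\varepsilon\in(0,1]$ there is a continuous PWA function $f$ with
$$E(f)\le\varepsilon,\qquad\sup_{\mathcal D}|f-F|\le\varepsilon,\qquad N(f),\,R(f),\,S(f)\le C\varepsilon^{-(n-1/2)}.$$
If $F$ has a curved point and $\varepsilon$ is small, every continuous PWA function with $E(f)\le\varepsilon$ has $N(f)\ge c\,\varepsilon^{-(n-1/2)}$.

*Proof.* By Lemma 1, the first claim is Proposition 1 with $\varepsilon/C$ in place of $\varepsilon$, and the second is Proposition 3. $\blacksquare$

**Theorem 2.** Let $F\in C^3(\mathbb R^n)$ be strongly convex, with minimizer $x^0\in\operatorname{int}\mathcal D$, and put $H=\nabla^2F(x^0)$. Call $F$ *ellipsoidal* if $\nabla F(x)$ is a positive multiple of $H(x-x^0)$ for all $x\in\mathcal D\setminus\{x^0\}$. As $\varepsilon\to0$,
$$\min\{N(f):\chi(f)\le\varepsilon\}=\begin{cases}\Theta\big(\varepsilon^{-(n-1)}\big)&\text{if }F\text{ is ellipsoidal},\\[2pt]\Theta\big(\varepsilon^{-(n-1/2)}\big)&\text{otherwise}.\end{cases}$$
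The minimum runs over all continuous PWA functions. Convex ones attain both orders, so the same holds for $R$ and $S$.

*Proof.* By Lemma 1, the upper bounds need only $\sup\omega_f=O(\varepsilon)$. For the lower bounds, we may use $\omega_f\le L\varepsilon$ on any fixed compact subset of $\operatorname{int}\mathcal D$.

Suppose first that $F$ has no curved point. The isocline $s\mapsto(\nabla F)^{-1}(su)$, $s\ge0$, is an unbounded regular $C^2$ curve that leaves $x^0$ with velocity $H^{-1}u$. Its curvature vanishes inside $\mathcal D$, so it follows the ray $x^0+\mathbb R_+H^{-1}u$ up to $\partial\mathcal D$. These rays fill $\mathcal D$, so $F$ is ellipsoidal. Every non-ellipsoidal $F$ therefore has a curved point, and Propositions 2 and 3 give the second line.

Now let $F$ be ellipsoidal. Take an $\varepsilon$-net $\mathcal U$ of the unit sphere with $O(\varepsilon^{1-n})$ points, and set $f(x)=\max_{u\in\mathcal U}u^TH^{1/2}(x-x^0)$. The maximizing $u$ is within $\varepsilon$ of the direction of $H^{1/2}(x-x^0)$. So $\nabla f=H^{1/2}u$ makes an angle $O(\varepsilon)$ with $\nabla F$, and $\omega_f=O(\varepsilon)$.

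Conversely, near $x^0$ the gradient $\nabla F$ takes every value on a sphere of fixed radius. If $\omega_f\le L\varepsilon$ there, the gradient directions of $f$ form an $O(\varepsilon)$-net of the unit sphere. This requires $N(f)\ge c\,\varepsilon^{1-n}$. $\blacksquare$

## V. Case Study

### A. Case 1: A Quadratic Objective

Let $F(x)=\frac12\|x\|^2$ on a square $\mathcal D$ inscribed in the unit circle. Take $f(x)=\max_ju_j^Tx$ with $Q\ge3$ equally spaced unit vectors. Lemma 1 gives $\chi(f)\le\sin(\pi/Q)$. Thus 315 pieces guarantee radius $0.01$ for every feasible polytope.

Some region of $f$ contains both the center and a corner, so the convexity modulus certifies no radius below 1 for this surrogate. To certify $0.01$, it needs regions of diameter at most $0.01$. By the isodiametric inequality, that means more than 25,000 regions.

### B. Case 2: A Quartic Perturbation

On the same square, let $F(x)=\frac12\|x\|^2+\frac\beta4x_2^4$ with $\beta>0$. The isoclines $x_1=k(x_2+\beta x_2^3)$ have nonzero curvature wherever $kx_2\ne0$. By Theorem 2, the optimal size jumps from order $\varepsilon^{-1}$ to order $\varepsilon^{-3/2}$, however small $\beta$ is. Formula (8) attains this order, whereas the diameter rule needs order $\varepsilon^{-2}$.

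### C. Application to Predictive Control

Consider model predictive control with linear dynamics, bounded polytopic constraints and a smooth cost. Use the predicted states and inputs as decision variables. The measured state and the system matrices then enter only through $\mathcal X$.

For a strongly convex cost, the single objective (8) gives a linear program whose solution is within $O(\varepsilon)$ of the exact one. This holds at every feasible state, and remains true if the model is updated. For a non-convex cost, Theorem 1 makes every local solution of the surrogate problem $\varepsilon$-stationary, and every global solution $2\varepsilon$-optimal.

### D. Discussion

The results have three limits.

- They give exact orders for fixed $F$ and $n$. The constants are not optimized, and the size remains exponential in $n$.
- The lower bounds count affine pieces. They do not apply to the size of lifted formulations with auxiliary variables, which can be much smaller [16].
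- Definition 2 covers all local minimizers of the surrogate. For convex surrogates these are the global ones. We do not determine the optimal size when only the global minimizers of a non-convex surrogate must be accurate.

## VI. Conclusions

A PWA surrogate preserves approximate stationarity under all polytopic constraints exactly when it reproduces the gradient direction of the objective. Regions stretched along isoclines achieve accuracy $\varepsilon$ with $O(\varepsilon^{-(n-1/2)})$ pieces, a factor $\varepsilon^{-1/2}$ fewer than the standard sensitivity bounds require. One curved point makes this order optimal. Among strongly convex $C^3$ objectives with an interior minimizer, only the ellipsoidal ones admit a smaller order. The leading constant and the optimal size of lifted formulations remain open.
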